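# Strategic Aggregation of Weak Forecasts in Binary Markets: A Sharp Fee Threshold at Overcharge Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction markets such as SpanPM protect the market maker by charging more than the Bregman fee, but their convergence guarantees assume myopic traders who already agree. We ask how much can be charged before strategic withholding slows aggregation. In a binary softmax market, $N$ risk-neutral traders hold conditionally independent, sufficiently weak signals. Each makes one capped trade, after which trading may continue under any finite schedule of fees that dominate the Bregman fee. Suppose the first-round fee is suitably regular and charges infinitesimal trades at most $\rho$ times the Bregman fee. If $\rho<2$, then in every Bayes–Nash equilibrium the price after the first round attains the Chernoff error exponent of all $N$ signals together. This covers SpanPM and its fixed-envelope baseline. If $\rho>2$, the guaranteed fraction of that exponent tends to $4(\rho-1)/\rho^2$ as signals weaken, and we construct a schedule and an equilibrium that match it. Under a global quadratic fee and a uniform prior, every equilibrium has first-round log loss $\Omega(1/N)$. For a logarithmic-pooling fee, the upper bounds extend to any number of outcomes, with the price read one trade earlier.

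## 1 Introduction

A prediction market is useful when its participants know different things. Each trade exposes some evidence, and the price should combine this evidence into a forecast that no participant could make alone. Participants who expect to trade again, however, choose when to use what they know.

The fee affects that choice. The duality-based cost-function market maker (DCFMM) charges the current price plus a Bregman fee (Abernethy et al., 2013). The smooth quadratic prediction market (SQPM) charges a global quadratic upper bound instead (Nueve and Waggoner, 2025). Chen et al. (2026) showed that this bound overcharges by an unbounded factor at confident prices. They proposed two capped fees with bounded overcharge, FixedEnv and SpanPM, and proved convergence for myopic traders with a common belief. Their analysis leaves open what these markets learn from forward-looking traders who disagree.

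**Overcharging gives informed traders a reason to wait.** With the exact Bregman fee, softmax prices and conditionally independent signals, traders reveal their information at once (Chen et al., 2010). With a larger fee, a trader who acts now collects only part of the value of her signal. She may prefer to conceal it and collect more later through many small trades.

We determine when this behavior costs accuracy. The following heuristic explains the answer. Suppose the public log-odds are $-u$ and each weak signal has Kullback–Leibler divergence $k$. The remaining subsidy is about $ue^{-u}$, and each trader can take about $ke^{-u}/\rho$ immediately. The subsidy can therefore pay at most $\rho u/k$ traders to wait. A weak signal has Chernoff information about $k/4$, so these traders withhold at most $\rho u/4$ of it. The Chernoff bound already values this state at $e^{-u/2}$ although its error is $e^{-u}$, which leaves slack $u/2$. The slack covers the withheld information when $\rho<2$.

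Our contributions concern risk-neutral traders with conditionally independent signals:

- For binary markets with regular capped fees and sufficiently weak signals, local overcharge below two gives the full Chernoff exponent after one round, in every equilibrium. Above two we obtain any fraction less than $4(\rho-1)/\rho^2$ (Theorem 1).
- This fraction cannot be improved. For every $\rho>2$, we match it in the weak-signal limit with a suitable later trading schedule and a Nash equilibrium (Theorem 2).
- From a uniform prior, binary SQPM has first-round log loss $\Omega(1/N)$ in every equilibrium (Proposition 2).
- For a logarithmic-pooling fee and sufficiently weak signals, the upper bounds hold for any number of outcomes, at the price before the last first-round trade (Theorem 3).

## 2 Preliminaries

**Market and cost function.** The outcome $Y$ takes $d$ values. We use the softmax cost $C(q)=\log\sum_y e^{q_y}$ with prices $p=\nabla C(q)$ (Hanson, 2003). Other liquidity levels follow by rescaling. A trade $r$ pays out $r_Y$, costs $\langle p,r\rangle+\mathrm{Fee}(q,r)$, and moves the state to $q+r$.

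A fee *dominates* if it is at least the Bregman fee $D_C(q+r,q)=C(q+r)-C(q)-\langle p,r\rangle$. Write $\ell(q,y)=-\log p_y$ for the log loss. Under a dominating fee, the profit of a trade satisfies
$$r_Y-\langle p,r\rangle-\mathrm{Fee}(q,r)\le \ell(q,Y)-\ell(q+r,Y).\tag{1}$$

**Binary markets.** For $Y\in\{0,1\}$ we discard riskless bundles. The state is then a log-odds $x$, the price is $p=\sigma(x)=1/(1+e^{-x})$, and a trade is a scalar $r$ with span $|r|$. The curvature $v(x)=\sigma(x)(1-\sigma(x))$ satisfies
$$e^{-|r|}v(x)\le v(x+r)\le e^{|r|}v(x).\tag{2}$$

**Signals.** Traders share a full-support prior $\pi$, which is also the opening price. Trader $i\le N$ observes a signal $S_i$ from a finite set. Given $Y=y$, the signals are independent with full-support laws $f_{i,y}$, which may differ across traders. The *span* of a function is its maximum minus its minimum. The signals have *strength at most* $a$ if every function $\log(f_{i,y}/f_{i,z})$ has span at most $a$.

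Their joint Chernoff information is
$$\mathrm{Ch}=\min_{y\ne z}\ \max_{0\le\lambda\le1}\Psi_{yz}(\lambda),\qquad \Psi_{yz}(\lambda)=-\sum_{i=1}^N\log\sum_s f_{i,y}(s)^\lambda f_{i,z}(s)^{1-\lambda}.$$
For a fixed prior and identically distributed signals, the best guess of $Y$ from all the signals errs with probability $e^{-\mathrm{Ch}+o(N)}$ (Chernoff, 1952). No forecast has log loss with a better exponent.

**Trading protocol.** In the *first round*, traders $1,\dots,N$ each trade once, in order. All trades are public. A *continuation* follows, consisting of any bounded number of trades by these traders or by newcomers. Its order, caps and fees may depend on the public history and on public randomness. We require only that its fees dominate and that abstaining is free. In particular, it may allow arbitrarily fine splitting of trades.

**Equilibrium.** Traders maximize total expected profit and may randomize. We consider profiles in which each trade has integrable profit. A profile is a *$\delta$-equilibrium* if the traders' best gains from unilateral deviation sum to at most $\delta$. The case $\delta=0$ is Bayes–Nash equilibrium.

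Let $h_i$ be the history after $i$ trades and $\nu_i$ the law of $Y$ given $h_i$. Let $\mu_i$ be its law given $(h_{i-1},S_i)$. We write $\mathcal L_i=\mathbb E\,\ell(q_i,Y)$, and $\mathcal L_{\rm end}$ for the expected loss of the closing price. Entropy is $H$, mutual information is $I$, and $g(\nu)=\sum_{y<z}\nu_y\nu_z$.

## 3 Fees and Withheld Information

**Overview.** This section turns a bound on fees into a bound on what traders can keep private. We first bound the profit they will forgo in the first round. We then show that their unrevealed information has little redundancy, and that low redundancy forces an accurate public belief. Proofs are in Appendix B.

### 3.1 Local Overcharge

**Definition 1 (Regular fee).** Let $\rho\ge1$ and $\tau>0$. A binary fee with cap $|r|\le\tau$ is *$(\rho,\tau)$-regular* if, for every $x$, the function $F=\mathrm{Fee}(x,\cdot)$ is twice continuously differentiable, $F(0)=F'(0)=0$, and
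$$|F'(r)|\ge|\sigma(x+r)-\sigma(x)|,\qquad e^{-2|r|}\le \frac{F''(r)}{v(x)}\le\rho e^{2|r|}.\tag{3}$$

The first condition says that the excess over the Bregman fee is nondecreasing in the size of the trade, so regular fees dominate. The second bounds the overcharge on infinitesimal trades by $\rho$.

Let $\omega^+(t)=(e^t-1-t)/t^2$. In a binary market, SpanPM charges $\omega^+(2|r|)v(x)r^2$ and FixedEnv charges $\omega^+(2\tau)v(x)r^2$. Chen et al. (2026) require $2\tau\le A^\star$, where $A^\star\approx1.256$ solves $e^A=1+2A$.

**Proposition 1 (Both fees are below the threshold).** *SpanPM is $(1,\tau)$-regular. If $2\tau\le A^\star$, FixedEnv is $(\rho,\tau)$-regular with $\rho=2\omega^+(2\tau)\le2/A^\star<1.6$.*

### 3.2 What Waiting Can Earn

Let $\Pi_i(\mu,r)$ be the expected profit of trade $r$ at turn $i$ under belief $\mu$, and let $G_i(\mu)=\max_r\Pi_i(\mu,r)$. The profit that trader $i$ forgoes in the first round is
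$$R_i=\mathbb E\,[G_i(\mu_i)-\Pi_i(\mu_i,r_i)]\ge0.$$

**Lemma 1 (Budget for waiting).** *Every $\delta$-equilibrium satisfies $\sum_iR_i+\mathcal L_{\rm end}\le\mathcal L_N+\delta$.*

The upper bounds use equilibrium only through this inequality. Its right side is the loss we want to control, so the constants in the next step matter. For a constant $K_0$, put
$$Q=\mathbb E\,[H(\nu_N)+K_0\,g(\nu_N)].$$

**Lemma 2 (Equilibrium limits redundancy).** *Fix $\rho'>\rho\ge1$ and $\tau>0$. There are $a_0,K_0,K>0$ such that, in a binary market with a $(\rho,\tau)$-regular first-round fee and signals of strength at most $a_0$, every $\delta$-equilibrium satisfies*
$$\sum_i I(Y;S_i\mid h_N)\le\rho'(Q+\delta),\qquad \mathcal L_N\le K(Q+\delta).$$

The difficulty is the cap. When the price is far from the public belief, every type of a trader wants the same capped trade, and concealment is free. The proof charges these turns to the earlier trades that let the gap open.

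### 3.3 From Low Redundancy to Accuracy

The fractions $\gamma$ of the Chernoff exponent that we obtain are
$$\gamma=1\ \text{ if }1\le\rho<2,\qquad 0<\gamma<\frac{4(\rho-1)}{\rho^2}\ \text{ if }\rho\ge2.\tag{4}$$

**Lemma 3 (Low redundancy implies accuracy).** *Fix $d$, $K_0\ge0$, and $(\rho,\gamma)$ satisfying (4). There are $a_0,K>0$ such that, for signals of strength at most $a_0$, any strategies, and any $\delta\ge0$,*
$$\sum_iI(Y;S_i\mid h_N)\le\rho(Q+\delta)\quad\Longrightarrow\quad Q\le K\big(e^{-\gamma\,\mathrm{Ch}}+\delta\big).$$

## 4 Price Discovery in Equilibrium

We now combine these lemmas and show that the resulting exponent is sharp. The remaining proofs are in Appendix C.

### 4.1 Guarantees for Every Equilibrium

**Theorem 1 (Aggregation in one round).** *Fix $\tau>0$ and $(\rho,\gamma)$ satisfying (4). There are $a_0,K>0$, depending only on $\rho,\gamma,\tau$, with the following property. Consider a binary market with a $(\rho,\tau)$-regular first-round fee and conditionally independent signals of strength at most $a_0$. For every $N$, prior and continuation, every $\delta$-equilibrium satisfies*
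$$\max\{\mathcal L_N,\mathcal L_{\rm end}\}\le K\big(e^{-\gamma\,\mathrm{Ch}}+\delta\big).$$
*In particular, this holds with $\gamma=1$ for SpanPM, and for FixedEnv with $2\tau\le A^\star$.*

*Proof.* Choose $\rho'>\rho$ such that $(\rho',\gamma)$ still satisfies (4). Lemmas 2 and 3, applied with $\rho'$, bound $\mathcal L_N$. Lemma 1 gives $\mathcal L_{\rm end}\le\mathcal L_N+\delta$. Proposition 1 gives the last claim. ∎

The strength bound does not shrink with $N$. Some such bound is necessary, because capped trades move the log-odds by at most $\tau N$.

Equilibria always exist when all trades lie on a finite grid containing zero and the continuation is finite. They satisfy Lemma 1 with $\delta$ equal to the profit lost by rounding the $N$ myopic trades. The theorem therefore covers them, with $\delta\to0$ as the grid is refined.

### 4.2 The Threshold Is Sharp

**Theorem 2 (Withholding above overcharge two).** *Fix $\rho>2$, $0<\tau\le2/\rho$ and $\gamma>4(\rho-1)/\rho^2$. Consider the binary market with uniform prior and the $(\rho,\tau)$-regular first-round fee $\frac\rho2v(x)r^2$. For every sufficiently small $a$ and all sufficiently large $N$, there are conditionally i.i.d. signals of strength $a$, a continuation, and a Bayes–Nash equilibrium with*
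$$\mathcal L_N\ge e^{-\gamma\,\mathrm{Ch}}.$$

In this equilibrium, the later traders stop using their signals once the early trades have made the market confident. They wait for a closing round at the Bregman fee, which is the limiting cost of a finely split trade.

The first-round fee is $C$-dominating in the sense of Chen et al. (2026). No arbitrage, bounded loss, information incorporation and bounded overcharge therefore do not together guarantee the optimal exponent.

### 4.3 The Global Quadratic Fee

In a binary market, SQPM charges $\beta r^2$ without a cap, for a constant $\beta\ge1/8$.

**Proposition 2 (Polynomial error under SQPM).** *With this first-round fee and a uniform prior, every Bayes–Nash equilibrium has $\mathcal L_N\ge c_\beta/N$. The constant $c_\beta>0$ does not depend on the signals or the continuation.*

### 4.4 More Than Two Outcomes

For $\rho\ge1$, define the uncapped *pooling fee* $D_C(q+\rho r,q)/\rho$. It dominates by convexity and overcharges infinitesimal trades by the factor $\rho$. A myopic trader with belief $\mu$ moves the price to the logarithmic pool proportional to $p^{1-1/\rho}\mu^{1/\rho}$.

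**Theorem 3 (Any number of outcomes).** *Fix $d\ge2$ and $(\rho,\gamma)$ satisfying (4). There are $a_0,K>0$ such that, with the pooling fee in the first round and conditionally independent signals of strength at most $a_0$, every $\delta$-equilibrium under every continuation satisfies*
$$\max\{\mathcal L_{N-1},\mathcal L_{\rm end}\}\le K\big(e^{-\gamma\,\mathrm{Ch}}+\delta\big).$$

The price is read one trade early because, when $\rho=1$, a last trader who moves again immediately can displace it at no cost.

## 5 Related Work

Chen et al. (2010) established immediate truthful trading for the logarithmic market scoring rule with conditionally independent signals. Gao et al. (2013) found delay under unconditional independence, and Chen and Waggoner (2016) explained both through informational substitutes and complements. These results concern exact scoring-rule payments. Ostrovsky (2012) proved aggregation in the limit for separable securities. Iyer et al. (2014) did so for risk-averse traders in smooth markets. Theorem 1 gives an error exponent after one round, in markets where equilibrium trades need not be truthful.

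Comparing deviation payoffs with total surplus, as in Lemma 1, is a standard idea. It appears in the work of Ostrovsky and of Chen and Waggoner, and in price-of-anarchy arguments (Roughgarden, 2015). Harel et al. (2021) used error exponents to measure losses in social learning. The overcharge criterion and the local-curvature fees are due to Chen et al. (2026), building on Nueve and Waggoner (2025).

## 6 Conclusion

With weak, conditionally independent signals, a binary market with a regular fee can overcharge small trades by any factor below two and keep the optimal one-round exponent in every equilibrium. SpanPM and FixedEnv both lie in this range. Beyond it, the worst-case fraction of the exponent is $4(\rho-1)/\rho^2$ in the weak-signal limit.

## Limitations

Traders are risk-neutral, do not discount, share a prior, and trade only once during the first round. The constants $a_0$ and $K$ are not optimized. At $\rho=2$ we obtain every fraction below one, but not the fraction one. Theorem 2 uses a closing round that depends on the price, and we do not claim that its equilibrium is sequentially rational off the path. For $d\ge3$ we treat only the pooling fee, so SpanPM remains open there.

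## A Additional Preliminaries

**Comparing variances.** If the log-ratio of two laws has span at most $t$, their ratio lies in $[e^{-t},e^t]$. Since $\operatorname{Var}Z=\min_c\mathbb E(Z-c)^2$, variances under laws with such a ratio differ by a factor of at most $e^t$.

Recall that $\mathrm{KL}(\mu\|\nu)=\int_0^1\theta\operatorname{Var}_{\nu^\theta}(\log\frac\mu\nu)\,d\theta$, where $\nu^\theta$ is the law proportional to $\nu\,(\mu/\nu)^\theta$. Hence, if $\log(\mu/\nu)$ has span at most $t$,
$$\tfrac12e^{-t}\operatorname{Var}_\nu\!\big(\log\tfrac\mu\nu\big)\le \mathrm{KL}(\mu\|\nu)\le\tfrac12e^tt^2\min\{g(\mu),g(\nu)\}.\tag{5}$$
The upper bound uses the identity $\operatorname{Var}_\nu Z=\sum_{y<z}\nu_y\nu_z(Z_y-Z_z)^2$.

**Residual signals.** Let $\alpha_i(r\mid h_{i-1},s)$ be the density of trader $i$'s trade given signal $s$, relative to the sum of her trade distributions over all signals. The joint density of $(Y,S_1,\dots,S_N,h_N)$ is
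$$\pi_y\prod_i f_{i,y}(s_i)\,\alpha_i(r_i\mid h_{i-1},s_i).\tag{6}$$
Given $Y=y$ and $h_N$, the signals are therefore independent with laws $k_{i,y}\propto f_{i,y}\,\alpha_i(r_i\mid h_{i-1},\cdot)$. These laws depend only on $h_i$, have a support that does not depend on $y$, and have strength at most $a$ on that support. By Bayes' rule, both $\log(\nu_i/\nu_{i-1})$ and $\log(\mu_i/\nu_i)$ have span at most $a$.

We have $\mathbb E[\mu_i\mid h_i]=\nu_i$. Put
$$I_i=\mathbb E[\mathrm{KL}(\mu_i\|\nu_i)\mid h_i]=H(\nu_i)-\mathbb E[H(\mu_i)\mid h_i].$$
Mutual information through the fixed channel $k_i$ is concave in the input law, and $(\nu_t)$ is a martingale. Thus
$$I(Y;S_i\mid h_N)\le\mathbb E I_i.\tag{7}$$

**Splitting the forgone profit.** The function $\Pi_i$ is affine in the belief, and $G_i$ is convex. Hence $R_i=\mathbb E[J_i+X_i]$, where
$$J_i=\mathbb E[G_i(\mu_i)\mid h_i]-G_i(\nu_i)\ge0,\qquad X_i=G_i(\nu_i)-\Pi_i(\nu_i,r_i)\ge0.$$
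Here $J_i$ is the cost of concealing information, and $X_i$ is the cost of trading suboptimally on what was revealed. Write $J=\sum_i\mathbb EJ_i$ and $X=\sum_i\mathbb EX_i$. Both are finite by (1) and integrability of profits.

## B Proofs for Fees and Withheld Information

### B.1 Proof of Proposition 1

By (2), $|\sigma(x+r)-\sigma(x)|\le v(x)(e^{|r|}-1)$. For SpanPM, $F''=v(x)e^{2|r|}$ and $|F'|=v(x)(e^{2|r|}-1)/2$, which gives (3). For FixedEnv, $F''/v(x)$ is the constant
$$2\omega^+(2\tau)=\sum_{j\ge0}\frac{2^{j+1}\tau^j}{(j+2)!}\ge\sum_{j\ge0}\frac{|r|^j}{(j+1)!}=\frac{e^{|r|}-1}{|r|}\ge1,$$
which again gives (3). Finally, $\omega^+$ is increasing and $\omega^+(A^\star)=1/A^\star$. ∎

### B.2 Proof of Lemma 1

Let $W_i$ be participant $i$'s expected continuation profit and $\delta_i$ her best gain from deviating. A first-round trader can make her myopically optimal trade and then abstain, earning $\mathbb E\,G_i(\mu_i)$. Therefore $R_i\le W_i+\delta_i$. A newcomer can abstain throughout, so $0\le W_i+\delta_i$. By (1), all continuation profits together are at most $\mathcal L_N-\mathcal L_{\rm end}$ in expectation. Summing proves the claim. ∎

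### B.3 Proof of Lemma 2

The constants $c,K>0$ may change between lines and depend only on $\rho,\rho',\tau$. Identify a belief with its probability of $Y=1$. Let $u_i$ be the log-odds of $\nu_i$, and set
$$v_i=v(u_i)=g(\nu_i),\qquad z_i=u_i-x_{i-1}.$$
Then $|z_1|\le a$ and $|z_{i+1}-(z_i-r_i)|\le a$, where we put $u_{N+1}=u_N$. Within a turn we write $x=x_{i-1}$ and $p=\sigma(x)$. Integrating (2) gives
$$|\nu_i-p|\ge(1-e^{-|z_i|})\max\{v_i,v(x)\}.\tag{8}$$

**Step 1: concealment is costly near the price.** Let $m\in(0,1)$ be small. If the log-odds of $\mu$ are within $2m$ of $x$, then $|\mu-p|\le2me^{2m}v(x)$. By (3), the optimal trade for $\mu$ has $|r|\le2me^{2m+2\tau}<\tau$. Hence
$$G_i''(\mu)=\frac1{F''(r)}\ge\frac{e^{-2|r|-2m}}{\rho\,\mu(1-\mu)}\ge\frac1{\rho'\mu(1-\mu)}$$
once $m$ is small enough. Fix such an $m$. Then $G_i+H/\rho'$ is convex on this interval.

Call turn $i$ *lagged* if $|z_i|>m$, and let $\chi_i$ be the indicator of this event. For $a\le m$, Jensen's inequality gives $I_i\le\rho'J_i$ on turns that are not lagged. For $a\le\log2$, (5) gives $I_i\le a^2v_i$ on every turn. Thus
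$$I_i\le\rho'J_i+a^2v_i\chi_i.\tag{9}$$

**Step 2: the optimal trade for the public belief.** Let $r_i^\circ$ maximize $\Pi_i(\nu_i,\cdot)$. By the first condition in (3), it lies between $0$ and $z_i$. Set
$$\bar F=\rho e^{2\tau},\qquad b=\tfrac12\min\big\{\tau,\ m/2,\ (1-e^{-m/4})/\bar F\big\}.$$
If $|z_i|\ge m/4$, then (8) gives $|\nu_i-p|\ge2b\bar Fv(x)$. Since $F''\le\bar Fv(x)$, it follows in this case that
$$|r_i^\circ|\ge2b,\qquad G_i(\nu_i)\ge \tfrac b2|\nu_i-p|.\tag{10}$$

Call the turn *bad* if $|r_i-r_i^\circ|>b$. We claim that a bad turn has $X_i\ge cv_i$. There are two cases.

- If $v_i\le(e+4\tau\bar F)v(x)$, strong concavity gives $X_i\ge\frac12e^{-2\tau}v(x)b^2\ge cv_i$.
- Otherwise $|z_i|\ge1$ by (2), so $|\nu_i-p|\ge v_i/2$ by (8). Also $|F'|\le\tau\bar Fv(x)\le v_i/4$. The profit is then monotone on $[-\tau,\tau]$ with slope at least $v_i/4$ in absolute value, so $X_i\ge bv_i/4$.

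**Step 3: bad turns pay for lagged turns.** Assume $a\le b/2$. On a turn that is not bad, Step 2 gives
$$|z_i-r_i|\le|z_i|-|r_i^\circ|+b\le\max\{|z_i|-b,\ m/2\}.$$
On every turn, $|z_i-r_i|\le|z_i|+\tau$. Therefore $T_i=(|z_i|-3m/4)_+$ satisfies $T_1=0$ and
$$0\le T_{i+1}\le T_i-\tfrac b2\chi_i+(\tau+b)\mathbf 1\{i\text{ is bad}\}.$$
The right side is determined by $h_i$, and $\mathbb E[v_{i+1}\mid h_i]\le v_i$ by concavity. Multiply by $v_{i+1}$, take expectations, and sum over $i$. The terms $\mathbb E[v_iT_i]$ telescope, leaving
$$\sum_i\mathbb E[v_i\chi_i]\le K\sum_i\mathbb E\big[v_i\mathbf 1\{i\text{ is bad}\}\big]\le KX.\tag{11}$$

**Step 4: a price gap costs more than it can repay.** Let $M=m+\tau+1$, let $P_i$ be the projection onto $[u_i-M,u_i+M]$, and define
$$\Delta_i=\mathbb E\,[\ell(x_i,Y)-\ell(P_ix_i,Y)],\qquad \ell_i(t)=\mathbb E[\ell(t,Y)\mid h_i].$$
The function $\ell_i$ is convex with derivative $\sigma(t)-\nu_i$ and minimum $H(\nu_i)$ at $u_i$. We have $\Delta_0=0$, and $\Delta_i-\Delta_{i-1}$ is the expectation of
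$$\ell_i(x_i)-\ell_i(P_ix_i)-\ell_i(x)+\ell_i(P_{i-1}x).\tag{12}$$
If the turn is not lagged, neither projection moves its argument and (12) is zero.

Suppose the turn is lagged. Replacing $P_{i-1}x$ by $P_ix$ moves that point by at most $a$, within distance $M+1$ of $u_i$. This changes (12) by at most $Kav_i$. After the replacement, (12) is at most $(A_i)_+$, where $A_i=\ell_i(x_i)-\ell_i(x)$. Indeed, it is nonpositive if $P_ix_i=x_i$. Otherwise $x_i$ and $x$ lie on the same side of $u_i$, and on that side $\ell_i-\ell_i\circ P_i$ has the form $(\ell_i-\text{constant})_+$.

By (8) and (10),
$$A_i\le\tau\big(|\nu_i-p|+\tau e^\tau v(x)\big)\le K_1G_i(\nu_i)$$
for a constant $K_1$. Domination gives $X_i\ge G_i(\nu_i)+A_i$. Hence $(A_i)_+\le\theta X_i$ with $\theta=K_1/(1+K_1)<1$. Summing and using (11), we obtain $\Delta_N\le(\theta+Ka)X$. By (5), $\ell_N(P_Nx_N)\le H(\nu_N)+K_0v_N$ with $K_0=M^2e^M/2$. Thus
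$$\mathcal L_N\le Q+(\theta+Ka)X.\tag{13}$$

**Step 5: conclusion.** For small $a$, Lemma 1 and (13) give
$$J+\tfrac12(1-\theta)X\le Q+\delta.$$
Substituting this bound on $X$ into (13) gives $\mathcal L_N\le K(Q+\delta)$. By (7), (9) and (11),
$$\sum_iI(Y;S_i\mid h_N)\le\rho'J+Ka^2X\le\rho'(Q+\delta)$$
as soon as $Ka^2\le(1-\theta)/2$. ∎

### B.4 Proof of Lemma 3

Choose $\bar\lambda\in(0,1/\rho)$ such that $\bar\lambda>1/2$ if $\rho<2$, and $4\bar\lambda(1-\bar\lambda)>\gamma$ otherwise. Choose $\rho_1\in(\rho,1/\bar\lambda)$. Take $a_0$ small enough that
$$\theta_1=e^{2a_0}\rho/\rho_1<1,\qquad\theta_2=e^{a_0}\bar\lambda\rho_1<1.$$
Write $\nu=\nu_N$ and $\Lambda_{i,yz}=\log(k_{i,y}/k_{i,z})$. Let $V_{yz}$ be the sum over $i$ of the variance of $\Lambda_{i,yz}$ under the law proportional to $\sqrt{k_{i,y}k_{i,z}}$.

**Step 1: residual information.** Apply the lower bound in (5) to the update of $\nu$ by $S_i$. The law $\sum_w\nu_wk_{i,w}$ of $S_i$ given $h_N$ is within a factor $e^a$ of the law defining $V_{yz}$. A second moment is at least the variance, so
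$$\sum_iI(Y;S_i\mid h_N)\ge\tfrac12e^{-2a}\,\mathbb E\sum_{y<z}\nu_y\nu_zV_{yz}.\tag{14}$$
Define $\psi_{yz}$ as $\Psi_{yz}$ with $k$ in place of $f$. It vanishes at $0$ and $1$. Its negative second derivative is a sum of variances of $\Lambda_{i,yz}$ under tilted laws, and so lies between $e^{-a}V_{yz}$ and $e^aV_{yz}$. Consequently
$$\psi_{yz}(\lambda)\le\tfrac12e^a\lambda(1-\lambda)V_{yz}.\tag{15}$$

Take the geometric mean of (6) at $y$ and $z$, with weights $\lambda$ and $1-\lambda$, and integrate over signals and histories. Summing over signals first gives the left side below. Integrating over histories first gives the right side:
$$\mathbb E\big[\nu_y^\lambda\nu_z^{1-\lambda}e^{-\psi_{yz}(\lambda)}\big]=\pi_y^\lambda\pi_z^{1-\lambda}e^{-\Psi_{yz}(\lambda)}.\tag{16}$$

**Step 2: entropy as a sum over pairs.** We have the identity
$$H(\nu)=\sum_y\nu_y^2\log\frac1{\nu_y}+\sum_{y<z}\nu_y\nu_z\Big(\Big|\log\frac{\nu_y}{\nu_z}\Big|+2\log\frac1{\max\{\nu_y,\nu_z\}}\Big).$$
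The first sum is at most $2g(\nu)$. Also $\nu_y\nu_z\log(1/\max\{\nu_y,\nu_z\})\le\min\{\nu_y,\nu_z\}\le d\,g(\nu)$. Put $K_2=K_0+2+d^3$ and $U_{yz}=|\log(\nu_y/\nu_z)|+K_2$. Then
$$Q\le\bar Q:=\mathbb E\sum_{y<z}\nu_y\nu_zU_{yz}<\infty.$$

**Step 3: two kinds of pairs.** By (14) and the hypothesis, the terms with $V_{yz}>2\rho_1U_{yz}$ contribute at most $\theta_1(\bar Q+\delta)$ to $\bar Q$.

For any other term, label the pair so that $\nu_y\le\nu_z$, and let $0\le\lambda\le\bar\lambda$. By (15), $\psi_{yz}(\lambda)\le\theta_2(1-\lambda)U_{yz}$. Hence
$$\nu_y\nu_zU_{yz}\le\nu_yU_{yz}=\nu_y^\lambda\nu_z^{1-\lambda}\,U_{yz}\,e^{-(1-\lambda)(U_{yz}-K_2)}\le K\nu_y^\lambda\nu_z^{1-\lambda}e^{-\psi_{yz}(\lambda)},$$
because $Ue^{-(1-\bar\lambda)(1-\theta_2)U}$ is bounded for $U\ge0$. Choosing one $\lambda$ for each ordered pair and applying (16) gives
$$(1-\theta_1)\bar Q\le\delta+K\sum_{y\ne z}\exp\Big(-\max_{0\le\lambda\le\bar\lambda}\Psi_{yz}(\lambda)\Big).\tag{17}$$

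**Step 4: the exponent.** Fix a pair. As in Step 1, $-\Psi_{yz}''$ lies between $e^{-a}V$ and $e^aV$ for some $V\ge0$, and $\Psi_{yz}(0)=\Psi_{yz}(1)=0$. If $V=0$, then $\mathrm{Ch}=0$ and (17) already suffices. Otherwise, Taylor expansion at the maximizer $\lambda^\star$, evaluated at $0$ and at $1$, gives $\lambda^\star/(1-\lambda^\star)\le e^a$.

If $\rho<2$, then $\lambda^\star\le\bar\lambda$ for small $a$, and the maximum in (17) is at least $\mathrm{Ch}$. If $\rho\ge2$, we use $\mathrm{Ch}\le e^aV/8$ to get
$$\Psi_{yz}(\bar\lambda)\ge\tfrac12e^{-a}\bar\lambda(1-\bar\lambda)V\ge4e^{-2a}\bar\lambda(1-\bar\lambda)\,\mathrm{Ch}\ge\gamma\,\mathrm{Ch}$$
for small $a$. In both cases (17) proves the lemma. ∎

## C Proofs for Price Discovery in Equilibrium

### C.1 Proof of Theorem 2

The fee is regular because $\rho|r|\ge e^{|r|}-1$ for $|r|\le1$. It also satisfies information incorporation, since (2) and $\rho|r|\le2$ give
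$$\mathrm{Fee}(x,r)-\mathrm{Fee}(x+r,r)\le|r|v(x)(1-e^{-|r|})\le(\sigma(x+r)-\sigma(x))\,r.$$

**Signals.** Let $\varepsilon=a/2$. Each signal is its own log-likelihood ratio $\Lambda_i\in\{\pm\varepsilon\}$. It is positive with probability $\sigma(\varepsilon)$ if $Y=1$, and $\sigma(-\varepsilon)$ if $Y=0$. As $\varepsilon\to0$,
$$\bar\Lambda:=\mathbb E[\Lambda_i\mid Y=1]\sim\varepsilon^2/2,\qquad \mathrm{Ch}/N=\log\cosh(\varepsilon/2)\sim\varepsilon^2/8.$$
Fix $\theta\in(1/\rho,1)$ with
$$\frac{(1+\theta(\rho-2))^2}{\rho-1}<\gamma.\tag{18}$$
This is possible because the left side equals $4(\rho-1)/\rho^2$ at $\theta=1/\rho$. Call the first $n=\lceil N/(\rho-1)\rceil$ traders *early* and the others *late*. Put $u^\star=\theta\bar\Lambda(N-n)$.

**Continuation.** If $x_n>-u^\star-2\rho\varepsilon$, the market ends after the first round. Otherwise a closing round follows the first round, with uncapped trades at the Bregman fee. An uninformed newcomer moves first. The late traders then move once each, in a uniformly random order drawn after the first round.

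**Strategies.** Traders who will not move again make the myopically optimal first-round trade. If the closing round is triggered, each late trader ignores her signal in the first round and makes the trade $r^\circ$ that is optimal for the belief $\nu=\sigma(u)$, where $u=\sum_{i\le n}\Lambda_i$. In the closing round, the newcomer moves the log-odds to $u$, and each late trader then adds her $\Lambda_i$.

If a late trader instead makes the first-round trade $r^\circ+\xi$ with $\xi\ne0$, the remaining first-round traders abstain. The newcomer then moves to $u+\eta(\xi)$, with $\eta$ defined below, and the other late traders still add their $\Lambda_i$. Behavior after other deviations is arbitrary.

**Play on the path.** Suppose the belief used at a first-round turn has log-odds $x+w$ with $|w|\le(2\rho+1)\varepsilon$. The optimal trade is
$$\frac{\sigma(x+w)-\sigma(x)}{\rho v(x)}=\frac w\rho\,(1+O(\varepsilon)),$$
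which is below the cap for small $\varepsilon$. It leaves a gap of at most $(1-1/\rho+O(\varepsilon))(2\rho+1)\varepsilon\le2\rho\varepsilon$. By induction, myopic trades reveal their signals, and the state stays within $2\rho\varepsilon$ of the public log-odds throughout the first round. In particular, $u\le-u^\star$ whenever the closing round is triggered.

**Incentives.** On the path, each participant's last move is myopically optimal. It remains to consider a late trader who deviates in the first round after the trigger. Her belief is $\mu=\sigma(u\pm\varepsilon)$. Trading $r^\circ+\xi$ at state $x$ changes her first-round profit by
$$(\mu-\nu)\xi-\tfrac\rho2v(x)\xi^2.\tag{19}$$

Let $Z$ be the sum of the signals of the late traders who precede her in the closing round. She will face log-odds $u+\eta+Z$. Her best final move is to her posterior, which does not depend on $\eta$. Write $\mathbb E_y$ for expectation given $Y=y$, and set
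$$B_y(\eta)=\mathbb E_y[\ell(u+\eta+Z,y)-\ell(u+Z,y)].$$
Given $Y$, the variable $Z$ is independent of her information. Her optimal closing profit therefore changes by
$$\mu B_1+(1-\mu)B_0=B(\eta)-(\mu-\nu)T(\eta),\tag{20}$$
where $B=\nu B_1+(1-\nu)B_0$ and $T=B_0-B_1$.

Let $\mathbb E_\nu$ denote expectation when $Y$ has law $\nu$. Under this law $\sigma(u+Z)$ is the posterior given $Z$, so Bayes' rule gives
$$\Theta:=T'(0)=\mathbb E_0\,\sigma(u+Z)+\mathbb E_1[1-\sigma(u+Z)]=\frac{\mathbb E_\nu\,v(u+Z)}{v(u)}.$$
Both $\log\sigma$ and $\log(1-\sigma)$ are 1-Lipschitz. Also $B(\eta)=\mathbb E_\nu\,\mathrm{KL}(\sigma(u+Z)\|\sigma(u+Z+\eta))$. Using (5), we obtain
$$T'(\eta)\ge e^{-|\eta|}\Theta,\qquad B(\eta)\le\tfrac12e^{|\eta|}\eta^2\,\Theta\,v(u).\tag{21}$$

Given $Y=1$, the law of large numbers and her uniform position show that $Z/(\bar\Lambda(N-n))$ converges in law to the uniform distribution on $[0,1]$. Hence $\Theta\ge\mathbb E_1[1-\sigma(Z-u^\star)]\to\theta$. For large $N$, we thus have $\Theta\ge\theta'=(\theta+1/\rho)/2>1/\rho$ at every triggered history on the path.

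We now define $\eta(\xi)$, which does not depend on her signal.

- If $|\xi|\ge2\varepsilon$, take $\eta=0$. Then (20) vanishes. Since $|\mu-\nu|\le\varepsilon e^\varepsilon v(u)$ and $v(x)\ge e^{-2\rho\varepsilon}v(u)$, (19) is nonpositive for small $\varepsilon$.
- If $|\xi|<2\varepsilon$, choose $\eta$ with $T(\eta)=\xi$. By (21), such an $\eta$ exists for small $\varepsilon$, with $|\eta|\le4\rho\varepsilon$ and $|\eta|\le e^{|\eta|}|\xi|/\Theta$.

In the second case, the terms in $\mu-\nu$ cancel between (19) and (20). Her total gain is at most
$$\tfrac12v(u)\xi^2\big(e^{12\rho\varepsilon}/\theta'-\rho e^{-2\rho\varepsilon}\big),$$
which is nonpositive for small $\varepsilon$ because $1/\theta'<\rho$. The profile is therefore a Bayes–Nash equilibrium.

**Loss.** If $Y=1$ and $u\le-u^\star-4\rho\varepsilon$, the closing round is triggered and $x_N<0$. The loss is then at least $\log2$. Since $(N-n)/n\to\rho-2$, the binomial large-deviation formula gives this event probability
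$$\exp\big(-n\,\mathrm{KL}(t\,\|\,\sigma(\varepsilon))-o(N)\big),\qquad t=\frac12-\frac{\theta(\rho-2)\bar\Lambda}{2\varepsilon}.$$
As $\varepsilon\to0$,
$$\mathrm{KL}(t\,\|\,\sigma(\varepsilon))\sim2(t-\sigma(\varepsilon))^2\sim\frac{\varepsilon^2}8\,(1+\theta(\rho-2))^2.$$
By (18), $\mathcal L_N\ge e^{-\gamma\,\mathrm{Ch}}$ for small $\varepsilon$ and all large $N$. ∎

### C.2 Proof of Proposition 2

Write $r_i=(\mu_i-\sigma(x_{i-1}))/(2\beta)+\xi_i$. The first term is the myopic trade, so $R_i=\beta\,\mathbb E\xi_i^2$. Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb E\sum_i|\xi_i|\le\sqrt{N\mathcal L_N/\beta}$.

The myopic trade is always at most $1/(2\beta)$, and it is at most $1/(2\beta N)$ when $x_{i-1}>\log N$. Sum the trades after the last time the state is at most $\log N$, and argue symmetrically for negative states. This gives
$$|x_N|\le\log N+1/\beta+\sum_i|\xi_i|.$$
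Since $\ell(x,y)\ge e^{-|x|}/2$, Jensen's inequality yields
$$N\mathcal L_N\ge\tfrac12\exp\big(-1/\beta-\sqrt{N\mathcal L_N/\beta}\big).$$
Hence either $N\mathcal L_N\ge1$ or $N\mathcal L_N\ge\frac12\exp(-1/\beta-1/\sqrt\beta)$. ∎

### C.3 Proof of Theorem 3

Let $p_i=\nabla C(q_i)$ and $\tilde p_i=\nabla C(q_{i-1}+\rho r_i)$. Under the pooling fee,
$$\Pi_i(\mu,r_i)=\big[\mathrm{KL}(\mu\|p_{i-1})-\mathrm{KL}(\mu\|\tilde p_i)\big]/\rho.$$
Therefore $G_i(\mu)=\mathrm{KL}(\mu\|p_{i-1})/\rho$, $J_i=I_i/\rho$, and $X_i=\mathrm{KL}(\nu_i\|\tilde p_i)/\rho$.

Put $\zeta=1-1/\rho$ and $D_i=\mathbb E\,\mathrm{KL}(\nu_i\|p_i)$. Then $D_0=0$ and $\mathcal L_i=\mathbb EH(\nu_i)+D_i$. Log loss is convex in the state, and $q_i=\zeta q_{i-1}+(q_{i-1}+\rho r_i)/\rho$. Together with the martingale property of $\nu_i$, this gives
$$D_i\le\zeta\big(D_{i-1}+\mathbb E\,\mathrm{KL}(\nu_i\|\nu_{i-1})\big)+\mathbb EX_i.$$
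For $a\le\log2$, (5) gives $\mathrm{KL}(\nu_i\|\nu_{i-1})\le g(\nu_i)\le e^{2a(N-i)}g(\nu_N)$. Take $a$ small enough that $\zeta e^{2a}\le(1+\zeta)/2$. Unrolling the recursion gives a constant $K_0\ge1$, depending only on $\rho$, such that
$$D_t\le K_0\,\mathbb Eg(\nu_N)+\sum_{i\le t}\zeta^{t-i}\,\mathbb EX_i\qquad(t=N-1,N),\tag{22}$$
with the convention $0^0=1$.

Insert the case $t=N$ into Lemma 1. Since $1-\zeta^{N-i}\ge1/\rho$ for $i<N$,
$$\mathcal L_{\rm end}+\frac1\rho\sum_i\mathbb EI_i+\frac1\rho\sum_{i<N}\mathbb EX_i\le Q+\delta.$$
By (7) and Lemma 3, $Q\le K(e^{-\gamma\,\mathrm{Ch}}+\delta)$, which bounds $\mathcal L_{\rm end}$. Finally, $\mathbb EH(\nu_{N-1})\le\mathbb E[H(\nu_N)+g(\nu_N)]\le Q$. The case $t=N-1$ of (22) then gives $\mathcal L_{N-1}\le(2+\rho)(Q+\delta)$. ∎
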